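# Turnpike selection and unbounded growth with a nonsmooth, nonconvex technology

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies long-run capital as the discount factor $\delta$ tends to one in the one-sector model of Kamihigashi and Roy, which has strictly concave utility, a possibly discontinuous production function $f$, and irreversible investment. We dispense with all the additional hypotheses of their neighborhood turnpike theorem. If sustainable consumption attains a positive maximum on the accessible stocks, long-run capital approaches a finite set, namely the maximizers with the highest undiscounted transition value, and long-run consumption is within $o(1-\delta)$ of the maximum. The limit need not be the smallest golden rule stock, and in case of a tie it need not exist. We also determine when growth is unbounded. Suppose that relative risk aversion eventually lies between one and a finite bound, and that $f(x)/x$ is bounded for large $x$. Then optimal paths are unbounded for $\delta$ close to one if and only if unbounded accumulation is feasible and $\liminf_{x\to\infty}f(x)/x>1$. For fixed $\delta$ and constant relative risk aversion of at least one, we find the exact threshold above which this lower limit guarantees unbounded growth from large stocks.

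*JEL classification:* C61; D90; O41

*Keywords:* Neighborhood turnpike; golden rule; irreversible investment; discontinuous technology; unbounded growth.

## 1 Introduction

A central conclusion of optimal growth theory is that a patient economy ends up near the capital stock that maximizes sustainable consumption. This is well understood for convex technologies (e.g., Scheinkman [18], McKenzie [14]). With nonconvex technologies the long run generally depends on the initial stock (e.g., Dechert and Nishimura [2], Mitra and Ray [15]), but Majumdar and Nermuth [12] recovered the conclusion in a differentiable model with a discount factor close to one.

To our knowledge, the most general one-sector result is that of Kamihigashi and Roy [11], who allow for discontinuities, irreversible investment, and unbounded growth. (They treat linear utility in [10].) Let $g(x)=f(x)-x$ be sustainable consumption, and let $x^*$ be its smallest maximizer, with $x^*=\infty$ if there is none. They prove that long-run capital tends to $x^*$ as $\delta\uparrow1$ under three hypotheses:

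- $g$ is positive somewhere.
- No barrier blocks accumulation below $x^*$.
- Either irreversibility does not prevent an immediate move down to $x^*$, or $x^*$ is the only maximizer and $g$ stays away from its maximum at infinity.

Their theorem leaves open what happens without these hypotheses, and it gives no rate of convergence. When $x^*=\infty$, it does not say whether a patient economy grows forever or stops at a large stock. This paper addresses all three questions.

Our main result, Proposition 4.1, uses none of the three hypotheses. Suppose $g$ attains a positive maximum on the stocks accessible from the initial one. We rank the maximizers by the undiscounted utility gained or lost in moving to them, and show that long-run capital approaches the finite set of best ones. This contains the theorem of [11]. An example shows that the limit can differ from $x^*$, and that it can fail to exist when two maximizers tie. We give no general rule for breaking such ties. We also bound the rate of convergence. When $g$ falls off like a power to the left of the limit, we find the exact rate, which does not depend on the utility function.

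For unbounded growth, Jones and Manuelli [9] and Kamihigashi and Roy [11, Section 4] give sufficient conditions on the marginal product. Ha-Huy and Tran [7] give sufficient conditions in a more general reduced-form model. We obtain a necessary and sufficient condition, and it concerns the *average* product. It applies if relative risk aversion is eventually between one and a finite bound and $f(x)/x$ is eventually bounded. A patient economy then grows forever exactly when this is feasible and $\liminf_{x\to\infty}f(x)/x>1$. For constant relative risk aversion of at least one, we also find the sharp nonconvex counterpart of the Jones–Manuelli threshold $1/\delta$.

Our two main tools have classical origins. The first is a transition value based on Ramsey's [17] criterion and the value loss inequality of Gale [4] and McKenzie [14]. Up to sign, it is Mañé's [13] action potential. Potentials of this kind describe vanishing discount limits of value functions for continuous costs on compact spaces (Iturriaga and Sánchez-Morgado [8], Davini et al. [1], Ni [16]). Our concern is the destination of optimal paths, and our data are discontinuous. The control-theoretic turnpike theorems of Gaitsgory et al. [3] and Grüne and Krügel [5] assume strict dissipativity at a given equilibrium, whereas we must choose among equally good ones. The second tool is stationary equivalent consumption, as in Weitzman [19]. We show that along an unbounded optimal path it grows at least in proportion to capital.

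Section 2 states the model and the facts we take from [11]. Section 3 develops the tools. Section 4 contains the turnpike results, and Section 5 the results on unbounded growth. The appendices contain the longer proofs.

## 2 The model

Given $x_0>0$ and $\delta\in(0,1)$, the planner solves

$$
\max\sum_{t=0}^\infty\delta^tu(c_t)\quad\text{s.t.}\quad c_t+x_{t+1}=f(x_t),\quad c_t\ge0,\quad x_{t+1}\ge r(x_t)\quad(t\ge0). \tag{2.1}
$$

Here $c_t$ is consumption, $x_t$ is capital, and $r$ limits disinvestment. On a function, the subscripts $-$ and $+$ denote left and right limits, and $u'_-$, $u'_+$ are the one-sided derivatives of $u$. We write $f^t$ for the $t$-th iterate of $f$. The following are the standing assumptions of [11, Section 2], and they are in force throughout.

**Assumption 2.1.** $u:\mathbb R_+\to[-\infty,\infty)$ is continuous, strictly increasing, and strictly concave.

**Assumption 2.2.** $f:\mathbb R_+\to\mathbb R_+$ is strictly increasing and upper semicontinuous, with $f(0)=0$.

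**Assumption 2.3.** $r:\mathbb R_+\to\mathbb R_+$ is nondecreasing and lower semicontinuous, with $r_+(x)<x$ and $r(x)<f(x)$ for $x>0$.

**Assumption 2.4.** For every $x>0$ and $\delta\in(0,1)$, some feasible path from $x$ has utility above $-\infty$, and $\sum_t\delta^tu(f^t(x))<\infty$.

The value function $v_\delta$ is therefore finite on $(0,\infty)$. A stock is a *steady state* if the constant path from it is optimal. Put

$$
g(x)=f(x)-x,\qquad \rho=(1-\delta)/\delta .
$$

We use the following results from [11], numbered as in its version of July 2005.

**Lemma 2.1** (Kamihigashi and Roy).

(i) *Optimal paths exist, and every optimal capital path is monotone.*

(ii) *A bounded optimal capital path converges to a steady state. A steady state $x>0$ has $g(x)>0$.*

(iii) *If all optimal capital paths from $y>0$ are nonincreasing, then optimal capital paths from $[0,y]$ stay in $[0,y]$.*

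(iv) *On each compact subset of $(0,\infty)$, $x-r(x)$ is bounded away from zero.*

*Proof.* See [11]: Section 2 and Lemma 3.2 for (i), Proposition 3.1 and Lemma 3.7 for (ii), Lemma 3.4 for (iii), and Lemma C.1(i) for (iv). The last uses only Assumption 2.3. □

Fix $x_0>0$. For each $\delta$, choose any optimal capital path $\{x^\delta_t\}$ from $x_0$, and define long-run capital by

$$
s_\delta=\lim_{t\uparrow\infty}x_t^\delta\in[0,\infty].
$$

Since the choice is arbitrary, our statements about $s_\delta$ hold uniformly over the optimal paths from $x_0$.

## 3 Basic tools

### 3.1 Accessible stocks

The economy may be unable to reach the global maximizers of $g$. We therefore define the golden rule relative to $x_0$:

$$
X=\bigcup_{t\ge0}[0,f^t(x_0)],\qquad \gamma=\sup_{x\in X}g(x)\in[0,\infty],\qquad M=\{x\in X: g(x)=\gamma\}.
$$

We call the points of $X$ *accessible*. Feasible paths from $X$ stay in $X$, and $X=\mathbb R_+$ exactly when unbounded accumulation is feasible. By upper semicontinuity, $M$ is closed in $X$. If $\gamma>0$ and $M\ne\emptyset$, we write $m^*=\min M>0$.

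**Lemma 3.1.** (i) *If $X$ is bounded, then either $X=[0,x_0]$ and $g(x_0)\le0$, or $X=[0,b)$ and $g_-(b)=0<\gamma$. In both cases $M\neq\emptyset$.*

(ii) *If $y\in X$ and $g(y)>0$, some finite feasible path leads from $x_0$ to $y$ with positive consumption in every period.*

*Proof.* In Appendix A. □

### 3.2 The transition value

In this subsection, suppose $\gamma>0$ and $M\ne\emptyset$. Put

$$
h(c)=u(c)-u(\gamma),\qquad p=u'_+(\gamma)>0 .
$$

Since $h(c)\le p(c-\gamma)$, every feasible path in $X$ satisfies the value loss inequality

$$
h(c_t)\le p(x_t-x_{t+1})-p\,(\gamma-g(x_t)). \tag{3.1}
$$

For $x,y\in X$, define the *transition value*

$$
S(x,y)=\sup\sum_{t=0}^{T-1}h(c_t),
$$

where the supremum is over all $T\ge0$ and all feasible paths that lead from $x$ to $y$ in $T$ periods. It is $-\infty$ if there is no such path. Concatenating paths and summing (3.1) give, respectively,

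$$
S(x,z)\ge S(x,y)+S(y,z),\qquad S(x,y)\le p(x-y). \tag{3.2}
$$

By Lemma 3.1(ii) and (3.2), $S(x_0,\cdot)$ is finite and bounded above on $M$. Define

$$
W=\sup_{m\in M}S(x_0,m),\qquad A=\{m\in M: S(x_0,m)=W\}.
$$

Moving down from one golden rule stock to another releases capital for consumption, but irreversibility may force the economy through stocks where $g$ is low. The transition value weighs these two effects. Moving further up, in contrast, is always costly.

**Lemma 3.2.** *If $x_0\le\ell<m$ and $m\in M$, then $S(x_0,\ell)\ge S(x_0,m)+p(m-\ell)$.*

*Proof.* Take a finite feasible path from $x_0$ to $m$, and let $j$ be the last period with $x_j\le\ell$. End the path instead by moving from $x_j$ to $\ell$, which is feasible. Consumption in period $j$ rises by $x_{j+1}-\ell$, to $f(x_j)-\ell\le\gamma$. So utility in that period rises by at least $p(x_{j+1}-\ell)$. By (3.2), the discarded periods contributed at most $p(x_{j+1}-m)$. □

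### 3.3 Equivalent consumption

Let $\{c_t,x_t\}$ be an optimal path with unbounded capital. It is nondecreasing, and $g(x_t)>0$ for all $t$, since otherwise it could never exceed $x_t$. As staying at $x_t$ is feasible,

$$
u(g(x_t))\le(1-\delta)v_\delta(x_t)<\sup u.
$$

We can therefore define *equivalent consumption* $e_t$ by $u(e_t)=(1-\delta)v_\delta(x_t)$, and we have $e_t\ge g(x_t)\ge c_t$.

**Lemma 3.3.** *Along an unbounded optimal path,*

$$
u(e_{t+1})-u(e_t)=\rho\,[u(e_t)-u(c_t)], \tag{3.3}
$$

$$
e_t\ge(1-\delta)(x_{t+1}-x_0). \tag{3.4}
$$

*Proof.* The Bellman equation reads $u(e_t)=(1-\delta)u(c_t)+\delta u(e_{t+1})$, which is (3.3). By concavity, $e_t\le(1-\delta)c_t+\delta e_{t+1}$. Hence

$$
e_{t+1}-e_t\ge\rho(e_t-c_t)\ge\rho(g(x_t)-c_t)=\rho(x_{t+1}-x_t).
$$

Summing gives $x_t-x_0\le e_t/\rho$. Also $x_{t+1}-x_t\le g(x_t)\le e_t$. Add these two inequalities and use $1+1/\rho=1/(1-\delta)$. □

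## 4 Selection of the turnpike

We can now state the main result. Its three cases are exhaustive and mutually exclusive.

**Proposition 4.1.** *Under Assumptions 2.1–2.4, the following hold for every $x_0>0$.*

(i) *If $\gamma=0$, then $s_\delta=0$ for every $\delta$.*

(ii) *If $M=\emptyset$, then $\lim_{\delta\uparrow1}s_\delta=\infty$.*

(iii) *If $\gamma>0$ and $M\ne\emptyset$, then $A$ is nonempty and finite, and as $\delta\uparrow1$,*

$$
\operatorname{dist}(s_\delta,A)\to0,\qquad g(s_\delta)\to\gamma,\qquad v_\delta(x_0)-\frac{u(\gamma)}{1-\delta}\to W .
$$

*Proof.* In Appendix B. □

Parts (i) and (ii) adapt arguments of [11]. The substance is part (iii), in which $M$ may be infinite or unbounded. The difficulty is that a path may linger near one point of $M$ for much longer than $1/(1-\delta)$ periods and then move on. Such a move is almost invisible in $v_\delta(x_0)$, yet it determines $s_\delta$.

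In case (iii), $s_\delta\to m^*$ holds if $A=\{m^*\}$ and fails if $m^*\notin A$.

**Corollary 4.1.** *Suppose $\gamma>0$ and $M\neq\emptyset$. If $M$ is a singleton or $r(x_0)\le m^*$, then $A=\{m^*\}$ and $\lim_{\delta\uparrow1}s_\delta=m^*$.*

*Proof.* The first case is immediate. Suppose $r(x_0)\le m^*$, and let $m\in M$ with $m>m^*$. If $m\le x_0$, then $S(m,m^*)\ge h(\gamma+m-m^*)>0$, so $m\notin A$ by (3.2). If $m>x_0$, put $\ell=\max\{x_0,m^*\}$. Then $S(\ell,m^*)\ge h(f(\ell)-m^*)\ge0$, so $m\notin A$ by Lemma 3.2 and (3.2). □

Kamihigashi and Roy assume that $\sup g>0$ and that $g_->0$ at all finite points of $(0,x^*]$. By Lemma 3.1(i), this implies $m^*=x^*$ if $x^*<\infty$, and $M=\emptyset$ otherwise. Thus Proposition 4.1(ii) and Corollary 4.1 contain [11, Propositions 5.1 and 5.2]. They also show that the hypothesis $\limsup_{x\uparrow\infty}g(x)<\sup g$ in the second of these is unnecessary.

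The next result measures the size of the neighborhood.

**Proposition 4.2.** *Suppose $\gamma>0$ and $M\ne\emptyset$. Let $\delta\uparrow1$ along a sequence on which $s_\delta\to m\in A$.*

(i) *Eventually $s_\delta\le m$, and*

$$
\gamma-g(s_\delta)\le(1+o(1))\,\rho\,(m-s_\delta)=o(1-\delta).
$$

(ii) *If $\liminf_{x\uparrow m}(\gamma-g(x))/(m-x)>0$, then eventually $s_\delta=m$. Otherwise $m$ is not a steady state for any $\delta$.*

(iii) *If $(\gamma-g(x))/(m-x)^q\to\kappa$ as $x\uparrow m$, where $q>1$ and $0<\kappa<\infty$, then*

$$
m-s_\delta=(1+o(1))\left(\frac{\rho}{\kappa q}\right)^{1/(q-1)} .
$$

*Proof.* In Appendix B. □

Part (iii) is what the modified golden rule $\delta f'(x)=1$ would predict. It holds although $f$ may have jumps arbitrarily close to $m$ and $u$ may have a kink at $\gamma$. It gives a consumption loss of exact order $\rho^{q/(q-1)}$. Since $q$ can be large, the exponent of $1-\delta$ in (i) cannot be raised in general.

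The following example shows that $A$ cannot be replaced by $\{x^*\}$, or by any single point, in Proposition 4.1.

**Proposition 4.3.** *Let $u=\ln$, $x_0=10$, and $\beta_0=10^6/(101\cdot102)\approx97.07$. There are technologies $(f,r)$, indexed by $\beta\in[97,98]$, that satisfy Assumptions 2.2–2.4, have $x^*=2$, $g_->0$ on $(0,2]$, and $M=\{2,10\}$, and behave as follows.*

(i) *If $\beta<\beta_0$, then $s_\delta=10$ for $\delta$ close to one.*

(ii) *If $\beta>\beta_0$, then $s_\delta\to2$ as $\delta\uparrow1$.*

(iii) *If $\beta=\beta_0$, then both $2$ and $10$ are limit points of $s_\delta$ as $\delta\uparrow1$, however the optimal paths are chosen.*

*Proof.* In Appendix B. □

## 5 Unbounded growth

Proposition 4.1(ii), like [11, Corollary 5.1], does not say whether $s_\delta$ is infinite or only large. We answer this in terms of

$$
\alpha=\liminf_{x\uparrow\infty}f(x)/x .
$$

We use the following conditions:

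$$
\limsup_{c\uparrow\infty}\,u'_+(c)/u'_+(2c)<\infty; \tag{5.1}
$$

$$
c\,u'_+(c)\text{ is nonincreasing for large }c,\ \text{ and }\ \limsup_{x\uparrow\infty}f(x)/x<\infty; \tag{5.2}
$$

$$
\text{for some }\sigma>1,\quad c^\sigma u'_+(c)\text{ is nonincreasing for large }c. \tag{5.3}
$$

For smooth $u$, (5.1) holds if relative risk aversion is eventually bounded. The conditions on $u$ in (5.2) and (5.3) say that it is eventually at least $1$ and at least $\sigma$, respectively.

**Proposition 5.1.** (i) *Assume (5.1). If $X=\mathbb R_+$ and $\alpha>1$, then $s_\delta=\infty$ for all $\delta$ close to one.*

(ii) *Assume (5.2) or (5.3). If $s_\delta=\infty$ for some $\delta$, then $X=\mathbb R_+$ and $\alpha>1$.*

*Proof.* In Appendix C. □

When the assumptions of both parts hold, there are only two possibilities. Either all optimal paths from $x_0$ are bounded at every discount factor, or all are unbounded at every discount factor close to one.

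Part (i) allows the marginal product to be nearly zero on arbitrarily long intervals, which the growth conditions of [9] and [11] exclude. Part (ii) shows that $\limsup_{x\uparrow\infty} f(x)/x>1$ is not enough, although it makes the gain function $\delta f(x)-x$ of [11] unbounded above for $\delta$ close to one.

Among utility functions that are eventually at least as risk averse as the logarithm, (5.1) is exactly what part (i) requires.

**Proposition 5.2.** *Suppose $c\,u'_+(c)$ is nonincreasing for large $c$ and (5.1) fails. For any prescribed $\alpha\in(1,\infty)$, there is a technology with this value of $\alpha$, with $r=0$, $f(x)\ge\alpha x$ for all $x$, and $\sup_{x>0} f(x)/x<\infty$, for which all optimal paths are bounded at every $\delta$.*

*Proof.* In Appendix C. □

Finally, fix $\delta$ and let $u(c)=\ln c$ (the case $\sigma=1$) or $u(c)=c^{1-\sigma}/(1-\sigma)$ with $\sigma>1$. Define

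$$
\alpha_1(\delta)=\delta^{-1}(1-\delta)^{-(1-\delta)/\delta},\qquad 
\alpha_\sigma(\delta)=\left[\frac{\delta}{\left(1-(1-\delta)^{1/\sigma}\right)^{\sigma}}\right]^{1/(\sigma-1)}\quad(\sigma>1).
$$

**Proposition 5.3.** *Let $u$ have constant relative risk aversion $\sigma\ge1$, and fix $\delta$.*

(i) *If $\alpha>\alpha_\sigma(\delta)$, every optimal capital path from a sufficiently large stock tends to infinity.*

(ii) *For any prescribed $\alpha\in(1,\alpha_\sigma(\delta))$, there is a technology with this value of $\alpha$, with $r=0$, $f(x)\ge\alpha x$ for all $x$, and $\sup_{x>0} f(x)/x<\infty$, for which all optimal paths at this $\delta$ are bounded.*

*Proof.* In Appendix C. □

The threshold $\alpha_\sigma(\delta)$ always exceeds the value $1/\delta$ that applies to concave technologies. With logarithmic utility and $\delta=0.95$, the two are about $1.23$ and $1.05$.

## Appendix A Proofs of Section 3 results

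### A.1 Proof of Lemma 3.1

(i) If $f(x_0)\le x_0$, then $X=[0,x_0]$. Otherwise $f^t(x_0)$ increases strictly to some $b\le\infty$, so $X=[0,b)$ and $\gamma\ge g(x_0)>0$. If $b<\infty$, then $f_-(b)=\lim_tf^{t+1}(x_0)=b$. In both bounded cases, $g$ attains its supremum on $X$ by upper semicontinuity.

(ii) If $y\le x_0$, set $x_{t+1}=\max\{r(x_t),y\}$, as in [11, Lemma C.2]. This path reaches $y$ in finite time by Lemma 2.1(iv). Its consumption is either $f(x_t)-r(x_t)>0$ or $f(x_t)-y\ge g(y)>0$.

If $y>x_0$, then $f^t(x_0)$ is strictly increasing. For $x\in(f^t(x_0),f^{t+1}(x_0)]$, strict monotonicity of $f$ gives $f_-(x)>f^{t+1}(x_0)\ge x$. Hence

$$
\liminf_{x'\to x}g(x')\ge g_-(x)>0\quad\text{for }x\in(x_0,y].
$$

Also $g\geq g_-$, and $g_+(x_0)\ge g(x_0)>0$. By compactness, $\eta=\inf_{[x_0,y]}g>0$. The path $x_{t+1}=\min\{x_t+\eta/2,\,y\}$ has the required properties. □

## Appendix B Proofs of Section 4 results

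### B.1 Proof of Proposition 4.1

If $\gamma=0$, then $X=[0,x_0]$, and (i) follows from Lemma 2.1(ii).

If $M=\emptyset$, then $X=\mathbb R_+$. Given $K\ge x_0$, let $\bar g=\max_{[0,K]}g\geq 0$ and choose $y$ with $g(y)>\bar g$. Moving to $y$ by Lemma 3.1(ii) and staying there shows that

$$
\liminf_{\delta\uparrow1}(1-\delta)v_\delta(x_0)\ge u(g(y)).
$$

If $s_\delta\le K$, the optimal path is monotone in $[0,K]$, so $(1-\delta)\sum_t\delta^tc_t\le\bar g+(1-\delta)K$. Jensen's inequality gives $(1-\delta)v_\delta(x_0)\le u(\bar g+(1-\delta)K)$, which is impossible for $\delta$ close to one. This proves (ii).

From now on, suppose $\gamma>0$ and $M\ne\emptyset$. Write

$$
w(x)=v_\delta(x)-u(\gamma)/(1-\delta).
$$

Along an optimal path, $w(x_t)=h(c_t)+\delta w(x_{t+1})$. Any finite path to a point of $M$ can be followed by staying there, so

$$
\liminf_{\delta\uparrow1}w(x_0)\ge W. \tag{B.1}
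$$

Fix $C\ge-h(\gamma/4)$ such that $w(x_0)\ge-C$ for $\delta$ close to one. Let $K$ be the smallest point of $M\cap[x_0,\infty)$, or $K=x_0$ if this set is empty.

**Lemma B.1.** *For $\delta$ close to one, every optimal capital path from $x_0$ stays in $[0,K]$.*

*Proof.* A nondecreasing path in $X$ has $c_t\le\gamma$, with strict inequality whenever capital rises. If $K\in M$, staying at $K$ therefore beats every other nondecreasing path from $K$. The claim then follows from Lemma 2.1(i) and (iii).

Otherwise $M\subset[0,x_0)$. By upper semicontinuity and Lemma 3.1(i), there is $\eta>0$ such that $g\le\gamma-\eta$ on $X\cap[x_0,x_0+3C/p]$. Choose $T$ with $p\eta T\ge3C$. For a nondecreasing path, summing (3.1) gives $\sum_{t<T}h(c_t)\le-3C$, whether or not $x_T\le x_0+3C/p$. Since every $h(c_t)\le0$, we get $\sum_t\delta^th(c_t)\le-3C\delta^T$. This is below $-C$ for $\delta$ close to one, so optimal paths are nonincreasing. □

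Let $M_K=M\cap[0,K]$, a nonempty compact set. By Lemma 2.1(iv), fix $a\in(0,m^*/2)$ such that

$$
r(x)\le x-a\quad\text{for }x\in[m^*/2,K]. \tag{B.2}
$$

Lemma 3.2 gives $A\subset M_K$. If $m',m\in M_K$ and $m'<m\le m'+a$, then $S(m,m')\ge h(\gamma+m-m')>0$, so $m\notin A$. Hence $A$ is finite.

Fix $\epsilon\in(0,\min\{a,\gamma\}/4)$. If $x_0\notin M$, require also $\epsilon<\operatorname{dist}(x_0,M_K)$. Put $\omega=-h(\gamma-3\epsilon)\in(0,C]$. Call $x\in[0,K]$ *good* if

$$
g(x)\ge\gamma-\epsilon\quad\text{and}\quad\operatorname{dist}(x,M_K)\le\epsilon ,
$$

and call a period $t$ good if $x_t$ is good. By upper semicontinuity and compactness, the good stocks form a closed set, and there is $\eta>0$ such that $g\le\gamma-\eta$ on the rest of $[0,K]$.

From a good $x$, any $m\in M_K$ with $|x-m|\le2\epsilon$ can be reached in one period with consumption at least $\gamma-3\epsilon$. For such $x$ and $m$,

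$$
S(x,m)\ge-\omega,\qquad w(x)\ge-\omega. \tag{B.3}
$$

Consider an optimal path in $[0,K]$ with limit $s$. By (3.1) and monotonicity, for $i\le j$,

$$
w(x_i)\le p(x_i-x_j)^++\delta^{j-i}w(x_j), \tag{B.4}
$$

$$
w(x_i)\le p(x_i-s)^+-p\sum_{t\ge i}\delta^{t-i}(\gamma-g(x_t)), \tag{B.5}
$$

where $y^+=\max\{y,0\}$.

**Lemma B.2.** *Let $C'=2(C+pK)$. There is $L$, depending on $\epsilon$ but not on $\delta$, with the following property. For $\delta$ close to one, along every optimal path from $x_0$, any $L$ consecutive positive periods include a good one, and $w(x_t)\ge-C'$ for all $t$.*

*Proof.* Choose $L$ with $p\eta L/2>pK+C$, and let $\delta^L\ge1/2$. Suppose $w(x_i)\ge-C$. By (B.5), one of the periods $i+1,\dots,i+L$ is good. By (B.4), $w(x_j)\ge-C'$ for $i\le j\le i+L$. The supposition holds at $i=0$ and, by (B.3), at every good period. The lemma follows by induction. □

In particular, $s_\delta$ is good for $\delta$ close to one. Since $\epsilon$ is arbitrary, $g(s_\delta)\to\gamma$, and all limit points of $s_\delta$ lie in $M_K$.

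To show that they lie in $A$, we cut the long stays out of an optimal path. (For a cutting argument in a smooth hyperbolic setting, see [16].) The number of cuts must not grow as $\epsilon\downarrow0$, even if $M$ is infinite. For this purpose define

$$
P=[0,K]\cap\bigcup_{m\in M_K}[m,m+a].
$$

If $m\in M_K$ and $x\in[m,m+a]\cap[0,K]$, moving from $x$ to $m$ is feasible by (B.2). Hence

$$
w(x)\ge h(f(x)-m)\ge0,\quad\text{and } w(x)>0 \text{ if }x>m. \tag{B.6}
$$

Every component of $P$, except possibly one containing $K$, has length at least $a$. So $[0,K]\setminus P$ consists of $n\le K/a+2$ intervals, which we call *gaps*. The number $n$ depends on neither $\epsilon$ nor $\delta$.

**Lemma B.3.** *For $\delta$ close to one, if $m\in M_K$ and $|s_\delta-m|\le\epsilon$, then*

$$
w(x_0)\le S(x_0,m)+(n+1)R,\qquad\text{where } R=2\omega+p\epsilon+(1-\delta)LC'.
$$

*Proof.* Write $x_t=x_t^\delta$ and $\Sigma_t=S(x_0,x_t)+w(x_t)$. Then $\Sigma_0=w(x_0)$. Since $S(x_0,x_t)\ge S(x_0,x_{t-1})+h(c_{t-1})$,

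$$
\Sigma_t-\Sigma_{t-1}\ge(1-\delta)w(x_t)\ge-(1-\delta)C'. \tag{B.7}
$$

*Case 1: the path is nondecreasing and not constant.* Then $x_0<K$ and $M\cap[x_0,K]=\{K\}$. By the choice of $\epsilon$, the only point of $M_K$ within $\epsilon$ of $[x_0,K]$ is $K$. Hence $m=K$, and a good period $T\le L$ has $|x_T-m|\le\epsilon$. By (B.5), $w(x_T)\le0$. By (3.2) and (B.3), $S(x_0,x_T)\le S(x_0,m)+\omega$. Summing (B.7) up to $T$ gives the claim.

*Case 2: the path is nonincreasing.* Choose a good period $T\geq 1$ with $x_T-s_\delta\le\epsilon$. Then $|x_T-m|\le2\epsilon$, so (3.2), (B.3) and (B.5) give

$$
\Sigma_T\le S(x_0,m)+\omega+p\epsilon .
$$

It remains to show that $\Sigma_T-\Sigma_0\ge-nR$. By (B.6) and (B.7), $\Sigma_t\ge\Sigma_{t-1}$ whenever $x_t\in P$. By monotonicity, the periods in $\{1,\dots,T\}$ spent in a given gap, if any, form a block $\{i,\dots,k\}$. It suffices to prove $\Sigma_k-\Sigma_{i-1}\ge-R$ for each block.

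If the block has no good period, it has fewer than $L$ elements, and (B.7) is enough. Otherwise let $j$ be its last good period. Then $k-j<L$, so the increments at $i$ and at $j+1,\dots,k$ total at least $-(1-\delta)LC'$.

Since $x_j$ is good and not in $P$, there is a point of $M_K$ in $(x_j,x_j+\epsilon]$. The gap lies below this point, so $0\le x_i-x_j\le\epsilon$. By (B.2), one can move from $x_i$ to $x_j$ in a single period, consuming $f(x_i)-x_j\ge g(x_j)\ge\gamma-\epsilon$. Thus

$$
S(x_0,x_j)\ge S(x_0,x_i)-\omega .
$$

By (B.4) and $w(x_j)\ge-\omega$,

$$
w(x_i)\le p\epsilon+\delta^{j-i}w(x_j)\le p\epsilon+w(x_j)+\omega .
$$

Therefore $\Sigma_j-\Sigma_i\ge-2\omega-p\epsilon$, which gives the required bound. □

Now let $s_\delta\to m$ along a sequence $\delta\uparrow1$. In Lemma B.3, first let $\delta\uparrow1$ along this sequence and then let $\epsilon\downarrow0$. Together with (B.1), this yields

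$$
W\le\liminf w(x_0)\le\limsup w(x_0)\le S(x_0,m)\le W .
$$

So $m\in A$, and $w(x_0)\to W$ along the sequence. By Lemma B.1, every sequence $\delta\uparrow1$ has a subsequence of this kind. This proves (iii). □

### B.2 Proof of Proposition 4.2

We keep the notation of Section B.1. Let $s\in[m^*/2,K]$ be a steady state, and let $y\in[s-a,f(s))$ satisfy $g(y)>0$. Moving to $y$ and staying there is no better than staying at $s$. This rearranges to

$$
u(g(y))-u(g(s))\le\rho\,[u(g(s))-u(g(s)+s-y)]. \tag{B.8}
$$

(i) Eventually $s=s_\delta$ is a steady state in $[m^*/2,K]$, so $w(s)=h(g(s))/(1-\delta)\le0$. By (B.6), eventually $s\le m$. If $s<m$, then (B.8) with $y=m$ and concavity give

$$
u'_-(\gamma)(\gamma-g(s))\le\rho\,u'_+(f(s)-m)\,(m-s).
$$

Here $f(s)-m$ tends to $\gamma$ from below, so $u'_+(f(s)-m)\to u'_-(\gamma)$. This proves (i).

(ii) The first claim follows from (i). For the second, suppose $m$ is a steady state, and choose $y_k\uparrow m$ with $(\gamma-g(y_k))/(m-y_k)\to0$. Apply (B.8) with $s=m$ and $y=y_k$, and divide by $m-y_k$. In the limit, $0\le-\rho p$, a contradiction.

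(iii) Put $\lambda=\rho^{1/(q-1)}$, $p_-=u'_-(\gamma)$, and $z^*=(\kappa q)^{-1/(q-1)}$. Since $\lambda^q=\rho\lambda$,

$$
g(m-\theta\lambda)=\gamma-\rho\lambda\,(\kappa\theta^q+o(1))
$$

uniformly for bounded $\theta\ge0$. By (i), $z_\delta=(m-s_\delta)/\lambda$ is eventually nonnegative and bounded. Pass to a subsequence with $z_\delta\to z$. We must show $z=z^*$.

Take $y=m-\theta\lambda$ in (B.8), divide by $\rho\lambda$, and pass to the limit:

$$
p_-\kappa(z^q-\theta^q)\le
\begin{cases}p_-(z-\theta)&\text{if }0\le\theta<z,\\ p\,(z-\theta)&\text{if }\theta>z.\end{cases}
$$

The second line excludes $z=0$. Letting $\theta\uparrow z$ in the first gives $z\le z^*$.

Suppose $z<z^*$. Let $\nu=\kappa z^q/2$, and consider the path $y_t=m-\theta_t\lambda$ from $s_\delta$, where

$$
\theta_t=\min\{z_\delta+\nu\rho t,\ z^*\}.
$$

Its consumption is $c_t=g(y_t)+\lambda(\theta_{t+1}-\theta_t)$. Eventually the path is feasible and $0\le\gamma-c_t=O(\rho\lambda)$, uniformly in $t$. Hence, also uniformly,

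$$
u(c_t)-u(g(s_\delta))=p_-(c_t-g(s_\delta))+o(\rho\lambda).
$$

Summation by parts gives $\sum_t\delta^t(\theta_{t+1}-\theta_t)=\rho\sum_t\delta^t(\theta_t-z_\delta)$. With $\psi(\theta)=\theta-\kappa\theta^q$, we obtain

$$
\frac{1-\delta}{p_-\rho\lambda}\sum_t\delta^t[u(c_t)-u(g(s_\delta))]=(1-\delta)\sum_t\delta^t[\psi(\theta_t)-\psi(z_\delta)]+o(1).
$$

The function $\psi$ is strictly increasing on $[0,z^*]$, and $\theta_t=z^*$ for $t\ge z^*/(\nu\rho)$. So the lower limit of the right side is at least $\exp(-z^*/\nu)[\psi(z^*)-\psi(z)]>0$. This contradicts the fact that $s_\delta$ is a steady state. □

### B.3 Proof of Proposition 4.3

For $k\ge1$, let $d_k=10^{-3^k}$ and $y_k=2-d_k$, so that $d_{k+1}=d_k^3$. Call $y_1,y_2,\dots$ and $2,8,9,10$ *grid points*. Set

$$
f(y_k)=y_k+100-d_k^3,\quad f(2)=102,\quad f(8)=104,\quad f(9)=8+\beta,\quad f(10)=110 .
$$

For $x\ge y_1$, let $\tilde x$ be the largest grid point not above $x$, and put $f(x)=f(\tilde x)+(x-\tilde x)/10$. For $x<y_1$, put $f(x)=2x$. Let $r$ equal $0$ on $[0,8.5]$, $8$ on $(8.5,9.5]$, and $9$ on $(9.5,\infty)$.

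Then $f$ is strictly increasing and right continuous, and Assumptions 2.2–2.4 hold. Moreover $\gamma=100$, $M=\{2,10\}$, $x^*=2$, and $g_->0$ on $(0,2]$. Take $\delta$ close to one. By Lemma B.1 and Proposition 4.1, every optimal path from $10$ is nonincreasing, with a limit within $d_1$ of $2$ or $10$. In particular it stays in $[y_1,10]$.

*Optimal paths stay on the grid.* Replace each $x_t$ by $\tilde x_t$, and put $D_t=x_t-\tilde x_t$. The new consumption $\tilde c_t=c_t+D_{t+1}-D_t/10$ lies in $[90,110]$. The new path is feasible because $r$ is nondecreasing with values in $\{0,8,9\}$. By concavity,

$$
\ln\tilde c_t-\ln c_t\ge D_{t+1}/110-D_t/900 .
$$

Since $D_0=0$, the discounted sum of the right side is positive unless every $D_t=0$.

*The value of leaving.* An optimal path cannot remain at $9$ or at $8$ for two consecutive periods. Otherwise that stock would be a steady state, and hence the limit of an optimal path from $10$. So a nonconstant optimal path, from its last period at $10$, has the form

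$$
10,\ 9,\ 8,\ 2-z_1,\ 2-z_2,\ \dots,\qquad z_t\in Z=\{0,d_1,d_2,\dots\}.
$$

Its consumption levels are $101$, $\beta$, $102+z_1$, and then $100-z_t^3+z_{t+1}-z_t$ for $t\geq 1$. Put

$$
Q(\delta)=h(101)+\delta h(\beta)+\delta^2h(102).
$$

By concavity, the part of the path that starts at $8$ has $\sum_t\delta^th(c_t)$ at most

$$
h(102)+\frac1{100}\Big[z_1+\sum_{t\ge1}\delta^t(z_{t+1}-z_t-z_t^3)\Big]=h(102)+\frac1{100}\sum_{t\ge1}\delta^t(\rho z_t-z_t^3).
$$

Now $\sum_{t\ge1}\delta^t=1/\rho$ and $w(10)\ge0$. So a nonconstant path can be optimal only if

$$
Q(\delta)+\frac1{100}\sup_{z\in Z}\,(z-z^3/\rho)\ge0. \tag{B.9}
$$

The supremum lies in $[0,\sqrt\rho\,]$, and $Q(1)=\ln(\beta/\beta_0)$. If $\beta<\beta_0$, then (B.9) fails for $\delta$ close to one, which proves (i). If $\beta>\beta_0$, the path $10,9,8,2,2,\dots$ beats the constant path for $\delta$ close to one, which proves (ii).

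Let $\beta=\beta_0$. Then

$$
Q(\delta)=(1-\delta)[h(101)-\delta h(102)]=-\rho\,[\ln(102/101)+o(1)].
$$

When $\rho=d_k^2$, the supremum in (B.9) is at most $d_{k+1}=\rho^{3/2}$. So (B.9) fails and $s_\delta=10$ for large $k$. When $\rho=d_k^{3/2}$, the path $10,9,8,2,y_k,y_k,\dots$ gives

$$
w(10)\ge Q(\delta)+\delta^3\big[h(100+d_k)+\rho^{-1}h(100-d_k^3)\big]=\frac{d_k}{100}+O(d_k^{3/2}).
$$

This is positive for large $k$. So the constant path is not optimal, and $s_\delta\to2$ along this sequence. □

## Appendix C Proofs of Section 5 results

### C.1 Proof of Proposition 5.1

(i) Choose $B\in(1,\alpha)$, and put $\mu=(1+B)/2$ and $\theta=\mu/B<1$. Choose $T\ge1$ with $(B-1)\theta\mu^{T-1}\ge2$. By the definition of $\alpha$ and by iterating (5.1), there are $z,D>0$ such that

$$
f(y)\ge By,\qquad u'_+((1-\theta)y)\le D\,u'_+(2y)\qquad\text{for all }y\ge z .
$$

Let $s\ge z$ and $y=f(s)$. Consider the path from $s$ with $x_t=\theta\mu^{t-1}y$ for $1\le t\le T$ and constant capital afterwards. It is nondecreasing. Its consumption is at least $(1-\theta)y$ before period $T$ and at least $2y$ from period $T$ on, so it is feasible. By concavity,

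$$
u(y)-u((1-\theta)y)\le y\,u'_+((1-\theta)y)\le Dy\,u'_+(2y)\le D[u(2y)-u(y)].
$$

Therefore

$$
\sum_t\delta^t[u(c_t)-u(y)]\ge[u(2y)-u(y)]\left(\frac{\delta^T}{1-\delta}-TD\right).
$$

Since $g(s)<y$, there is no steady state in $[z,\infty)$ once $\delta^T>(1-\delta)TD$. On the other hand, $\gamma=\infty$, so Proposition 4.1(ii) gives $s_\delta\ge z$ for $\delta$ close to one. By Lemma 2.1(ii), $s_\delta=\infty$.

(ii) Let $\{c_t,x_t\}$ be an unbounded optimal path. Clearly $X=\mathbb R_+$. Under either hypothesis, $\phi(c)=c\,u'_+(c)$ is nonincreasing on $[\bar c,\infty)$ for some $\bar c>0$. By (3.4),

$$
e_t\ge(1-\delta)x_{t+1}/2\quad\text{for large }t, \tag{C.1}
$$

so $e_t\to\infty$. We claim that for some constant $H$,

$$
u(e_{t+1})-u(e_t)\le H\phi(e_t)\quad\text{for large }t. \tag{C.2}
$$

Under (5.3), the left side is at most $\int_{e_t}^\infty u'_+(c)\,dc\le\phi(e_t)/(\sigma-1)$.

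Under (5.2), choose $B>1$ with $f(x)\le Bx$ for all $x\ge x_0$. The function $\xi\mapsto u(\exp\xi)$ is concave on $[\ln\bar c,\infty)$. For large $t$, Jensen's inequality gives

$$
u(e_{t+1})\le(1-\delta)\sum_{j\ge0}\delta^ju(B^{j+1}x_{t+1})\le u\big(B^{1/(1-\delta)}x_{t+1}\big).
$$

By (C.1), $e_{t+1}\le He_t$ for some $H$. Then (C.2) follows from the concavity of $u$.

Put $c'_t=\max\{c_t,\bar c\}$, which is at most $e_t$ for large $t$. By (3.3) and (C.2),

$$
\phi(e_t)\ln\frac{e_t}{c_t'}\le\int_{c_t'}^{e_t}\frac{\phi(c)}{c}\,dc\le u(e_t)-u(c_t)\le\frac H\rho\,\phi(e_t).
$$

Hence $c_t'\ge\exp(-H/\rho)\,e_t$, so eventually $c_t'=c_t$. By (C.1), there is $\kappa>0$ with $c_t\ge\kappa x_{t+1}$ for large $t$. Given a large $x$, choose $t$ with $x_t\le x<x_{t+1}$. Then

$$
f(x)\ge f(x_t)=c_t+x_{t+1}\ge(1+\kappa)x,
$$

so $\alpha\ge1+\kappa$. □

### C.2 Proof of Proposition 5.2

We first construct a family of technologies that is also used in Section C.3. Let $\alpha>1$ and $0<\epsilon<\alpha^{-2}$. Let $\{b_k\}$ be positive and increasing with $b_{k+1}/b_k\to\infty$, and put

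$$
y_k=\epsilon b_k,\qquad z_k=(1+\epsilon)b_k/\alpha>y_k .
$$

We require $z_k<y_{k+1}$ for all $k$. On $[y_k,z_k]$, let $f$ be affine with $f(y_k)=b_k$ and $f(z_k)=(1+\epsilon)b_k=\alpha z_k$. Elsewhere let $f(x)=\alpha x$. Let $r=0$.

Then Assumptions 2.2 and 2.3 hold, $\alpha x\le f(x)\le x/\epsilon$ for all $x$, and $\liminf_{x\uparrow\infty} f(x)/x=\alpha$. Assumption 2.4 holds whenever $c\,u'_+(c)$ is eventually nonincreasing, since $u$ then grows at most logarithmically.

**Lemma C.1.** *For this technology, if an unbounded optimal path has $x_t<z_k\le x_{t+1}$, then*

$$
e_t\ge(1-\epsilon)b_k,\qquad f(x_t)\le(1+\epsilon)b_k,\qquad c_t\le(1+\epsilon)(1-1/\alpha)b_k .
$$

*Proof.* If $x_t<y_k$, then $f(x_t)\le\alpha y_k<z_k$, which is impossible. So $x_t\ge y_k$. Moving to $y_k$ and staying there yields consumption of at least $g(y_k)=(1-\epsilon)b_k$ in every period, which gives the first bound. The others follow from $f(x_t)\le f(z_k)$ and $x_{t+1}\ge z_k$. □

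To prove Proposition 5.2, take $\epsilon$ so small that

$$
\mu=\frac{(1+\epsilon)(1-1/\alpha)}{1-\epsilon}<1,
$$

and fix $\nu\in(\mu,1)$. The ratio $u'_+(\nu c)/u'_+(c)$ is unbounded as $c\uparrow\infty$, since otherwise iteration would give (5.1). So we can choose $\{b_k\}$ as above such that $g_k=(1-\epsilon)b_k$ satisfies $u'_+(\nu g_k)/u'_+(g_k)\to\infty$.

Suppose an optimal path is unbounded for some $\delta$. For large $k$, let $t$ be the period with $x_t<z_k\le x_{t+1}$. Lemma C.1 gives $c_t\le\mu g_k$ and $e_t\ge g_k$. Since (5.2) holds, (3.3) and (C.2) give

$$
(\nu-\mu)\,g_k\,u'_+(\nu g_k)\le u(e_t)-u(c_t)\le\frac H\rho\,\phi(e_t)\le\frac H\rho\,g_k\,u'_+(g_k).
$$

This fails for large $k$. □

### C.3 Proof of Proposition 5.3

We use the standard solution of the model with linear technology $Bx$, $B>1$, and unit initial output. Put

$$
\theta=(\delta B^{1-\sigma})^{1/\sigma}\in(0,1),\qquad \hat c_j=(1-\theta)(\theta B)^j .
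$$

Since $(\theta B)^\sigma=\delta B$,

$$
\sum_{j<T}B^{-j}\hat c_j=1-\theta^T,\qquad \delta^ju'(\hat c_j)=B^{-j}u'(\hat c_0). \tag{C.3}
$$

Define $E(B)$ by $u(E(B))=(1-\delta)\sum_j\delta^ju(\hat c_j)$. Summing the series gives

$$
E(B)=(1-\delta)(\delta B)^{\delta/(1-\delta)}\ \ (\sigma=1),\qquad E(B)^{\sigma-1}=\frac{(1-\theta)^\sigma}{1-\delta}\ \ (\sigma>1).
$$

Thus $E$ is strictly increasing, $E(1/\delta)=1-\delta$, and $E(B)=1$ exactly at $B=\alpha_\sigma(\delta)$. In particular, $\alpha_\sigma(\delta)>1/\delta$.

(i) Choose $B\in(\alpha_\sigma(\delta),\alpha)$ and $z>0$ with $f(x)\ge Bx$ for $x\ge z$. From $x\ge z$, take the path $x_{j+1}=\theta(\theta B)^jf(x)$. It is increasing because $\theta B>1$, and its consumption is at least $\hat c_jf(x)$. Hence it is feasible, and

$$
(1-\delta)v_\delta(x)\ge u(E(B)f(x))>u(f(x)).
$$

A nonincreasing path from $x$ never consumes more than $f(x)$, so it is not optimal. Thus optimal paths from $[z,\infty)$ are nondecreasing, and $[z,\infty)$ contains no steady state. By Lemma 2.1(ii), these paths tend to infinity.

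(ii) Take $B=\alpha$, so that $E(\alpha)<1$. Use the technology of Section C.2, with $\epsilon$ so small that $E(\alpha)<(1-\epsilon)/(1+\epsilon)$. Suppose an optimal path is unbounded. For large $k$, let $t$ be the period with $x_t<z_k\le x_{t+1}$, and put

$$
Y=(1+\epsilon)b_k,\qquad \tilde c_j=c_{t+j}/Y .
$$

By Lemma C.1 and $f(x)\le x/\epsilon$, we have $f(x_{t+j})\le\epsilon^{-j}Y$ for all $j\ge0$. In particular $\tilde c_j\le\epsilon^{-j}$.

Fix $T$. For large $k$, the stocks $x_{t+1},\dots,x_{t+T}$ lie in $[z_k,y_{k+1})$, where $f(x)=\alpha x$. Hence $\sum_{j<T}\alpha^{-j}\tilde c_j\le1$. By Lemma C.1, homotheticity, concavity, and (C.3),

$$
\frac{1}{1-\delta}\,u\!\left(\frac{1-\epsilon}{1+\epsilon}\right)\le\frac{u(e_t/Y)}{1-\delta}=\sum_{j\ge0}\delta^ju(\tilde c_j)\le\sum_{j<T}\delta^ju(\hat c_j)+u'(\hat c_0)\theta^T+\sum_{j\ge T}\delta^ju(\epsilon^{-j}).
$$

The two ends do not depend on $k$. As $T\uparrow\infty$, the right end tends to $u(E(\alpha))/(1-\delta)$. This contradicts the choice of $\epsilon$. □
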